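\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\renewcommand\thesection{\Roman{section}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\intercal}
\newcommand{\diag}{\operatorname{diag}}

\title{\textbf{On the optimality of the ellipsoid method among deterministic variable metric methods with line searches and few stored vectors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The BFGS method is often fast on non-smooth convex functions, but it can fail. The ellipsoid method has an update of the same form and always succeeds, but its guarantee is of order $n^2\log(1/\epsilon)$ iterations in dimension $n$. We ask whether another update formula can do better. We consider all deterministic methods that keep a positive definite matrix and $m$ vectors, update them by affinely invariant low-rank formulas, and receive one subgradient from each exact line search. For $n\ge16m$ and $\epsilon\le n^{-5}$, we prove that every such method needs
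\[
\Omega\left(\frac{n^2\log(1/\epsilon)}{m\log(m+1)}\right)
\]
iterations to reach accuracy $\epsilon$ on some normalized convex piecewise linear function, if the subgradients at kinks are chosen unfavorably. For fixed $m$, this matches the ellipsoid method and exceeds the cost of the best cutting plane methods by a factor of order $n$. With $\epsilon$ replaced by the width of the solution cone, the same bound holds for solving linear inequalities with a separation oracle. It also holds for finding an unbounded direction by a descent method with the bracketing Armijo-Wolfe line search, even if the function is differentiable at all iterates.
\end{abstract}

\section{Introduction}\label{sec:intro}

Variable metric methods maintain a positive definite matrix and correct it in each iteration by a term of low rank. The family includes the BFGS and DFP methods, Shor's $r$-algorithm \cite{shor}, and the ellipsoid method \cite{bgt}. Some of its members do very well on non-smooth functions. Lewis and Overton \cite{lo} observed linear convergence of the BFGS method on a wide range of such problems.

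The theory for the BFGS method has advanced one class of functions at a time. For convex functions with two linear pieces, Lewis and Zhang \cite{lz} ruled out convergence to a non-stationary point. Xie and W\"achter \cite{xw} proved that, if such a function is unbounded below, the method finds an unbounded direction after finitely many Armijo-Wolfe steps. Guo and Lewis \cite{gl1} treated the Euclidean norm. Recently, Xie \cite{xie} proved convergence for all norms, and also constructed a convex function with four linear pieces on which the iterates converge to a non-stationary point. Failures are also known for scaled memoryless BFGS \cite{ao}, and they have been observed for Shor's update \cite{gl2}.

Each of these negative results concerns one formula, so one may hope for a better formula that is both fast and reliable. Reliability alone is available. The ellipsoid method, whose similarity to quasi-Newton methods is discussed in \cite{bgt,gl2}, reaches accuracy $\epsilon$ in $O(n^2\log(1/\epsilon))$ iterations. But the center of gravity method \cite{levin,newman} needs only $O(n\log(1/\epsilon))$, and there are efficient cutting plane methods with essentially this count \cite{vaidya,jlsw}. These methods keep a list of at least $n$ cuts. Can a matrix update take the place of that list?

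The lower bounds that we know do not answer this question. The classical one is of order $n\log(1/\epsilon)$ \cite{ny}. Stronger bounds hold for algorithms with subquadratic memory \cite{mssv,bzj,blanchard,mns}, but a dense matrix already takes quadratic memory, which is enough to run an optimal cutting plane method.

In this paper we show that the answer is no, for the class of deterministic, affinely invariant methods defined in Section~\ref{sec:problem}. A method in this class stores $m$ vectors in addition to its matrix, and its coefficients may be arbitrary functions of all the scalars it has observed. If $n\ge16m$, it needs at least
\begin{equation}\label{eq:count}
\frac{n^2}{192\,m\ln(26m)}\,\ln\frac1{8n^4\epsilon}
\end{equation}
exact line searches in the worst case. The worst case is taken over $1$-Lipschitz convex piecewise linear functions with a minimizer in the unit ball, and over the answers that an exact line search may return. The ellipsoid method belongs to the class with $m=1$. For fixed $m$ and $\epsilon\le n^{-5}$, it is therefore optimal in the class up to a constant factor. Moreover, the rate of the center of gravity method requires $\Omega(n/\log n)$ stored vectors.

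We prove the same bound for the problem studied in \cite{xw}, when many pieces are allowed. There the function is unbounded below, the method takes Armijo-Wolfe steps along descent directions, all iterates are points of differentiability, and the task is to find an unbounded direction. The role of $\epsilon$ is played by the width of the cone of unbounded directions.

Our starting point is the observation in \cite{xw} that affine invariance reduces a BFGS run to a few inner products in the current metric. As in the resisting oracles of Nemirovski and Yudin \cite{ny}, we answer with orthogonal vectors. Their construction ends when the dimension is used up. Ours must last for a multiple of $n^2$ iterations, in a metric that the method may distort without limit, and keep all answers at a controlled angle to a fixed vector. This is the main part of the proof.

Section~\ref{sec:problem} defines the methods, and Section~\ref{sec:relations} reduces their behavior to a game on the rows of a matrix. Section~\ref{sec:main} proves the lower bound, and Section~\ref{sec:upper} shows that it is attained for fixed $m$. Section~\ref{sec:conclusion} describes what remains open.

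\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_2$ for the spectral norm. The matrix $[A;B]$ has $A$ on top of $B$, and $\mathbf 1$ is a vector of ones. We set $0^{-1/2}=\infty$.

\section{Description of the problem}\label{sec:problem}

We consider functions with finitely many linear pieces,
\begin{equation}\label{eq:f}
f(x)=\max_j\,\{v_j^\T x+\beta_j\},\qquad x\in\R^n .
\end{equation}
A \textbf{variable metric method with memory} $m\ge1$ starts from $x_0=0$, $H_{-1}=I$ and $W_{-1}=0\in\R^{n\times m}$. In iteration $k\ge0$ it receives a subgradient $g_k\in\partial f(x_k)$ and forms
\[
U_k=[\,W_{k-1}\ \ g_k\,],\qquad G_k=U_k^\T H_{k-1}U_k .
\]
It then computes a new matrix, new stored vectors and a search direction by
\begin{equation}\label{eq:method}
H_k=\tau_kH_{k-1}+H_{k-1}U_kC_kU_k^\T H_{k-1},\qquad W_k=U_kE_k,\qquad p_k=-H_kW_kw_k .
\end{equation}
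A line search returns $\alpha_k$, and $x_{k+1}=x_k+\alpha_kp_k$.

The number $\tau_k>0$, the symmetric matrix $C_k$, the matrix $E_k\in\R^{(m+1)\times m}$ and the vector $w_k\in\R^m$ may be arbitrary deterministic functions of the \textbf{record}
\[
G_0,\dots,G_k,\qquad f(x_0),\dots,f(x_k),\qquad \alpha_0,\dots,\alpha_{k-1}.
\]
These functions may depend on $n$ and on the target accuracy. They need not be continuous or bounded. We require only that $H_k$ be positive definite, that is, $\tau_kI+G_k^{1/2}C_kG_k^{1/2}\succ0$. If a method stops or breaks down on some record, we extend it arbitrarily. We call it a \textbf{descent method} if $g_k^\T p_k<0$ whenever $g_k\ne0$.

The scheme is invariant under affine changes of variables. Hence the choice of $x_0$ and $H_{-1}$ means only that we measure lengths in the initial metric. Since $H_kU_k$ and $H_{k-1}U_k$ have the same range, a method can also keep a displacement $p$ from one iteration to the next, by storing $H_k^{-1}p$. The following are examples.
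\begin{itemize}
\item Let $m=1$, $W_k=g_k$ and $w_k=1$. Then $x_k-x_{k-1}$ and $H_{k-1}(g_k-g_{k-1})$ are known combinations of the columns of $H_{k-1}U_k$. This gives the BFGS and DFP methods, all positive definite updates of the Broyden class, their self-scaled and damped versions, and Shor's $r$-algorithm.
\item The ellipsoid method has $m=1$; see Section~\ref{sec:upper}.
\item With $H_k=I$, nonlinear conjugate gradient methods have $m=2$, and limited-memory BFGS with $l$ pairs has $m=2l+1$.
\end{itemize}

An \textbf{exact line search} returns a minimizer $\alpha_k$ of $\alpha\mapsto f(x_k+\alpha p_k)$ over $\R$, together with a subgradient that certifies it:
\[
g_{k+1}\in\partial f(x_{k+1}),\qquad g_{k+1}^\T p_k=0 .
\]
When several answers are possible, a complexity guarantee has to cover all of them.

We also consider the \textbf{bracketing Armijo-Wolfe line search} \cite[Algorithm 4.6]{lo}. For $0<c_1<c_2<1$, it looks for a step with
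\begin{align}
f(x_k+\alpha p_k)&\le f(x_k)+c_1\alpha\, g_k^\T p_k,\label{eq:armijo}\\
\nabla f(x_k+\alpha p_k)^\T p_k&\ge c_2\,g_k^\T p_k .\label{eq:wolfe}
\end{align}
The first trial is $\alpha=1$. A trial that violates \eqref{eq:armijo} becomes the upper end of the bracket, and one that violates only \eqref{eq:wolfe} becomes the lower end. The search doubles the step until it has an upper end, and bisects from then on.

Finally, for nonzero slopes $v_j$ we define the \textbf{width}
\[
\rho=\max_{\|u\|=1}\ \min_j\ \frac{u^\T v_j}{\|v_j\|}.
\]
The function \eqref{eq:f} tends to $-\infty$ along a direction $p$ if and only if
\begin{equation}\label{eq:ineq}
v_j^\T p<0\quad\text{for all }j .
\end{equation}
If $\rho>0$, the solutions of \eqref{eq:ineq} contain an open ball of radius $\rho$ around a unit vector. The scheme \eqref{eq:method} can also be applied directly to \eqref{eq:ineq}, without line searches. Then $g_0$ is one of the $v_j$, and a \textbf{separation oracle} answers $p_k$ with a vector $g_{k+1}=v_j$ whose inequality is violated. The record consists of the matrices $G_k$.

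\section{Iterative relations}\label{sec:relations}

Dividing $H_k$ by $\tau_0\cdots\tau_k$ and rescaling $C_k$ and $w_k$ gives a method of the same class with the same directions. For the lower bound we may therefore assume that $\tau_k=1$.

We will choose each $g_k$ orthogonal to the stored vectors in the inner product given by $H_{k-1}$. The following game describes the freedom that remains. Let $T_0,T_1,\dots$ be invertible matrices of order $m+1$. A \textbf{play} starts from any orthogonal matrix $M_0$ of order $n$. Before move $k$, write $M_k=[S;X]$, where $S$ contains $m$ \textbf{stored rows} and $X$ contains $n-m$ \textbf{free rows}. The move has two parts.
\begin{enumerate}
\item Multiply $X$ from the left by any orthogonal matrix, and call the first row of the result $q_k^\T$. We say that this row is played.
\item Replace the $m+1$ rows $[S;q_k^\T]$ by $T_k[S;q_k^\T]$. This gives $M_{k+1}$.
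\end{enumerate}

\begin{lemma}\label{lem:reduction}
Fix a method with memory $m<n$, and numbers $\kappa_k>0$, $f_k$ and $\alpha_k$ for $k\ge0$. There are invertible matrices $T_k$ with the following property. For any play, report the vectors $g_k=\kappa_kq_k$, the values $f_k$ and the step sizes $\alpha_k$ to the method. Then the record does not depend on the play, and
\begin{equation}\label{eq:blank}
M_kH_{k-1}M_k^\T=I,\qquad g_{k+1}^\T p_k=0\qquad\text{for all }k\ge0 .
\end{equation}
The matrices $G_k$ and $T_k$ depend only on $\kappa_0,\dots,\kappa_k$, $f_0,\dots,f_k$ and $\alpha_0,\dots,\alpha_{k-1}$.
\end{lemma}

\begin{proof}
We show by induction that $M_kH_{k-1}M_k^\T=I$ and $W_{k-1}=S^\T Z_k$, where $Z_k\in\R^{m\times m}$ does not depend on the play. This holds for $k=0$ with $Z_0=0$.

The first part of move $k$ preserves both identities. Let $M$ be the resulting matrix, and let $\hat S=[S;q_k^\T]$ and $\hat Z=\diag(Z_k,\kappa_k)$. Then $U_k=\hat S^\T\hat Z$, and so $G_k=\hat Z^\T\hat Z$. Thus $G_k$, $C_k$, $E_k$ and $w_k$ do not depend on the play. Since $MH_{k-1}\hat S^\T=[I;0]$, we have
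\[
MH_kM^\T=\diag(\Gamma,I),\qquad \Gamma=I+\hat ZC_k\hat Z^\T\succ0 .
\]
The matrix $\Gamma^{1/2}\hat ZE_k$ has $m+1$ rows and $m$ columns. Hence there are an orthogonal matrix $\Omega$ and a square matrix $Z_{k+1}$ with $\Omega\Gamma^{1/2}\hat ZE_k=[Z_{k+1};0]$. Set $T_k=\Omega\Gamma^{-1/2}$. Then $M_{k+1}H_kM_{k+1}^\T=I$, and
\[
W_k=\hat S^\T\hat ZE_k=(T_k\hat S)^\T[Z_{k+1};0],
\]
which completes the induction. Finally, $G_{k+1}$ is block diagonal, so $g_{k+1}^\T H_kW_k=0$. This gives $g_{k+1}^\T p_k=0$.
\end{proof}

The method thus cannot distinguish between plays. We may compute the whole sequence $T_k$ first and choose the play afterwards.

For later use, put $\Lambda_k=\prod_{j<k}\max\{\|T_j\|_2,\|T_j^{-1}\|_2\}$. In every play, $\|M_k\|_2$ and $\|M_k^{-1}\|_2$ are at most $\Lambda_k$. Therefore
\begin{equation}\label{eq:apriori}
\|g_k\|\le\kappa_k\Lambda_k,\qquad \|p_k\|\le\Lambda_{k+1}\,(p_k^\T H_k^{-1}p_k)^{1/2}.
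\end{equation}
The numbers $p_k^\T H_k^{-1}p_k$ and $g_k^\T p_k$ are determined by the record, because $U_k^\T H_kU_k=G_k+G_kC_kG_k$.

\section{Main result}\label{sec:main}

Throughout this section $n\ge16m$, and
\[
\rho_k=\frac1{8n^4}\,(26m)^{-192mk/n^2}.
\]

\begin{theorem}[Main result]\label{thm:main}
Let $m\ge1$, $n\ge16m$ and $N\ge1$. Consider any variable metric method with memory $m$, as defined in Section~\ref{sec:problem}.
\begin{enumerate}
\item[(a)] There are a $1$-Lipschitz function \eqref{eq:f} with a minimizer in the unit ball, and a run of the method with exact line searches, such that $f(x_N)-\min f\ge\rho_N$.
\item[(b)] There are a system \eqref{eq:ineq} of width at least $\rho_N$, and valid answers of the separation oracle, such that none of $p_0,\dots,p_{N-1}$ solves the system.
\item[(c)] Suppose that the method is a descent method and uses the bracketing Armijo-Wolfe line search, with any $0<c_1<c_2<1$. There is a function \eqref{eq:f} of width at least $\rho_N$, and hence unbounded below, that is differentiable at $x_0,\dots,x_N$ and bounded below on each of the first $N$ search lines. Each of these $N$ steps minimizes $f$ exactly on its line.
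\end{enumerate}
\end{theorem}

Solving $\rho_N\le\epsilon$ for $N$ gives the count \eqref{eq:count}. For $\epsilon\le n^{-5}$, the last logarithm in \eqref{eq:count} is at least $\frac1{20}\ln(1/\epsilon)$. All three parts of the theorem follow from one statement about the game.

\begin{proposition}\label{prop:game}
Let $u$ be a unit vector. There are numbers $\nu_k>0$, where $\nu_k$ is a function of $T_0,\dots,T_{k-1}$ alone, such that every sequence of invertible matrices $T_k$ admits a play with
\[
\|q_k\|\le\nu_k\quad\text{and}\quad u^\T q_k\ge\rho_k\nu_k\qquad\text{for all }k\ge0 .
\]
\end{proposition}

The idea is easiest to see when nothing is stored. One pass through all free rows then replaces $X$ by $LOX$, where the method determines $L$ and we choose the orthogonal matrix $O$. Let $O$ turn $Xu$ toward the coordinate that corresponds to a longest column of $L$, and let $O$ be random otherwise. Every played row satisfies $u^\T q\ge0$, and $\|Xu\|^2$ grows at least as fast as $\E\|X\|^2$. So we lose nothing, whatever $L$ is.

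Stored rows couple the passes, but only through a map of rank at most $m$. We remove this coupling by setting aside $O(m)$ rows in each pass. The supply of rows then lasts for about $n/m$ passes. The difficulty is to take the rows back at the end, since the method may have magnified them arbitrarily. We will arrange that this costs only a factor polynomial in $m$.

\subsection*{Blocks and epochs}

We divide the moves into \textbf{epochs}, each consisting of $s=\lfloor n/(16m)\rfloor$ \textbf{blocks}. For $0\le i<s$, block $i$ has
\[
d_i=n-m-1-i(3m+4)
\]
moves. Since $d_i\ge n-7ms\ge 9n/16$ and $s\ge n/(32m)$, we have
\begin{equation}\label{eq:sizes}
d_i\ge\frac n2,\qquad d_i>3m+3,\qquad \sum_{i<s}d_i\ge\frac{n^2}{64m}.
\end{equation}

Consider one epoch. Until the end of Lemma~\ref{lem:epoch}, subscripts count blocks. Block $i$ begins with stored rows $S_i$ and a matrix $X_i$ of $d_i+1$ free rows. All other free rows have been set aside, and $X_0$ contains all free rows. We choose an orthogonal matrix $O_i$, write
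\[
O_iX_i=[Q_i;z_i^\T],
\]
set the row $z_i^\T$ aside, and play the $d_i$ rows of $Q_i$ in order. These moves replace $[S_i;Q_i]$ by
\begin{equation}\label{eq:block}
\begin{pmatrix}A_i&B_i\\J_i&L_i\end{pmatrix}\begin{pmatrix}S_i\\Q_i\end{pmatrix}.
\end{equation}
The first factor is invertible and depends only on the matrices $T_k$ of this block.

Take an orthonormal basis of the row space of $B_i$, and a unit vector $\hat v_i$ with $\|L_i\hat v_i\|=\|L_i\|_2$. Let $\mathcal D_i\subset\R^{d_i}$ consist of the positive and negative parts of these vectors, together with $\mathbf 1/\sqrt n$ and $0$. Its elements are nonnegative and have norm at most $1$. At most $2m+3$ of them are nonzero, and $J_i$ has $m$ columns. Hence there is an orthogonal matrix $[\Pi_i;\Pi_i']$ of order $d_i$, where $\Pi_i'$ has $3m+3$ rows, such that
\begin{equation}\label{eq:kill}
\Pi_iJ_i=0,\qquad \Pi_iL_i\delta=0\quad\text{for all }\delta\in\mathcal D_i .
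\end{equation}
We rotate the $d_i$ new free rows in \eqref{eq:block} by this matrix. The result of the block is
\begin{equation}\label{eq:recursion}
S_{i+1}=A_iS_i+B_iQ_i,\qquad X_{i+1}=\Pi_iL_iQ_i,\qquad Y_i=\Pi_i'(J_iS_i+L_iQ_i),
\end{equation}
and we set the rows of $Y_i$ aside. At the end of the epoch, the free rows are those of
\[
Y=[Y_0;\dots;Y_{s-1}]\qquad\text{and}\qquad R=[z_0^\T;\dots;z_{s-1}^\T;X_s].
\]

Let $\hat e_i$ be a coordinate vector that selects a longest column of $\Pi_iL_i$, and let $\lambda_i=\|\Pi_iL_i\hat e_i\|$. Since $[J_i\ \ L_i]$ has full row rank and $\Pi_iJ_i=0$, we have $\lambda_i>0$. Define
\[
h_0=1,\qquad h_{i+1}=\lambda_ih_i,\qquad \bar h=\max_{0\le i\le s}h_i .
\]
We choose $\mathcal D_i$, $\Pi_i$, $\Pi_i'$ and $\hat e_i$ by a fixed rule from the matrix in \eqref{eq:block}. Thus $h_i$ depends only on the blocks before block $i$.

We call $Y$, and also $\Phi S_s$ for any fixed matrix $\Phi$ with $m$ columns, an \textbf{output} of the epoch. By the first and third equations in \eqref{eq:recursion}, each output has the form
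\begin{equation}\label{eq:output}
V=\Psi S_0+\sum_{i<s}F_iQ_i ,
\end{equation}
with matrices $\Psi$ and $F_i$ that do not depend on the play.

\subsection*{The strategy for one epoch}

A \textbf{plan} is a sequence $a=(a_0,\dots,a_{s-1})$ with $a_i\in\R^{d_i}$. It will prescribe the vectors $Q_iu$, up to a common factor. The \textbf{pure plans} are
\begin{align*}
P_\infty&=(h_0\hat e_0,\dots,h_{s-1}\hat e_{s-1}),\\
P_{l,\delta}&=(h_0\hat e_0,\dots,h_{l-1}\hat e_{l-1},\,h_l\delta,\,0,\dots,0),\qquad 0\le l<s,\quad \delta\in\mathcal D_l .
\end{align*}
For an output \eqref{eq:output}, we write $Fa=\sum_iF_ia_i$ and
\[
\Delta=\max_{P\text{ pure}}\|F(P-P_\infty)\| .
\]
Since $P_{0,0}=0$ is pure, all pure plans $P$ and $P'$ satisfy
\begin{equation}\label{eq:diam}
\|F(P-P')\|\le2\Delta,\qquad \|FP\|\le2\Delta .
\end{equation}

\begin{lemma}\label{lem:plans}
Every output satisfies $h_i^2\|F_i\|^2\le112\,m\Delta^2$ for all $i<s$. Furthermore, there are pure plans $P^0,\dots,P^m$, the same for all outputs, such that every output satisfies
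\begin{equation}\label{eq:detect}
\max_{0\le j\le m}\|F(P^j-P_\infty)\|\ge\frac\Delta m .
\end{equation}
\end{lemma}

\begin{proof}
For $\delta\in\mathcal D_i$ we have $h_iF_i\delta=F(P_{i,\delta}-P_{i,0})$. By \eqref{eq:diam}, it follows that $h_i\|F_iv\|\le4\Delta$ whenever $v$ is $\hat v_i$ or one of the chosen basis vectors of the row space of $B_i$.

For the output $\Phi S_s$, all rows of $F_i$ lie in the row space of $B_i$. Summing over the basis gives $h_i^2\|F_i\|^2\le16m\Delta^2$. For the output $Y$, the same bound holds for the rows of $F_i$ that belong to $Y_l$ with $l>i$. Those with $l<i$ vanish, and those with $l=i$ form $\Pi_i'L_i$. By \eqref{eq:kill}, $\Pi_iL_i\hat v_i=0$. Therefore
\[
\|L_i\|_2=\|\Pi_i'L_i\hat v_i\|\le\|F_i\hat v_i\|\le4\Delta/h_i ,
\]
and $h_i^2\|\Pi_i'L_i\|^2\le16(3m+3)\Delta^2$. The total is at most $16(4m+3)\Delta^2\le112m\Delta^2$.

For the second claim, let $P^0$ attain $\Delta$ for the output $Y$. Let $\hat F$ be the map that belongs to the output $S_s$. Among the finitely many vectors $\hat F(P-P_\infty)\in\R^m$, choose a basis of their span with maximal volume, as in Auerbach's lemma. By Cramer's rule, each of these vectors is a combination of the basis with coefficients in $[-1,1]$. Let $P^1,\dots,P^m$ be the plans of the basis, with copies of $P_\infty$ added if needed. The output $\Phi S_s$ has $F=\Phi\hat F$, so the triangle inequality gives \eqref{eq:detect}.
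\end{proof}

Let $l^*$ maximize $h_l$ over $l<s$, and let $\xi_0,\dots,\xi_m$ be independent and uniform on $[0,1]$. Our plan $a$ is the convex combination of pure plans with the following weights, which are added when a plan occurs more than once:
\begin{itemize}
\item $1/(8s)$ on $P_{l,\mathbf 1/\sqrt n}$ for each $l<s$;
\item $1/8$ on $P_{l^*,0}$;
\item $\xi_j/(8m)$ on $P^j$ for each $j$;
\item the remainder, which is at least $1/2$, on $P_\infty$.
\end{itemize}
Let $\omega_{l,\delta}$ be the weight of $P_{l,\delta}$, and put $\theta_i=1-\sum_{l<i}\sum_\delta\omega_{l,\delta}$. Then $1=\theta_0\ge\dots\ge\theta_s\ge1/2$, and
\[
a_i=h_i\Bigl(\theta_{i+1}\hat e_i+\sum_{\delta\in\mathcal D_i}\omega_{i,\delta}\,\delta\Bigr).
\]
All terms in this sum are nonnegative vectors. Together with \eqref{eq:kill}, this gives
\begin{equation}\label{eq:plan}
\theta_{i+1}h_i\le\|a_i\|\le\theta_ih_i,\qquad \|\Pi_iL_ia_i\|=\theta_{i+1}h_{i+1}.
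\end{equation}
Set $\sigma_i=(\theta_i^2h_i^2-\|a_i\|^2)^{1/2}$. We have $\sigma_i^2\le h_i^2(\theta_i^2-\theta_{i+1}^2)$ and $\|a_{l^*}\|\le(\theta_{l^*}-1/8)h_{l^*}$. Hence
\begin{equation}\label{eq:sigma}
\sum_{i<s}\sigma_i^2\le\bar h^2,\qquad \sigma_{l^*}\ge h_{l^*}/4 .
\end{equation}

We can now specify the rotations. Suppose that $r=\|X_0u\|>0$, and write $b_i=X_iu$. If $\|b_i\|=r\theta_ih_i$, as is the case for $i=0$, we draw $O_i$ from the uniform (Haar) distribution on the orthogonal matrices that satisfy
\[
O_ib_i=r\,[a_i;\sigma_i].
\]
Then $Q_iu=ra_i$ and $b_{i+1}=r\Pi_iL_ia_i$. By \eqref{eq:plan}, $\|b_{i+1}\|=r\theta_{i+1}h_{i+1}$, so the construction continues to the end of the epoch.

\begin{lemma}\label{lem:epoch}
Fix $S_0$ and $X_0$ with $r=\|X_0u\|>0$, and let $\chi=\|X_0\|$. The strategy has the following properties.
\begin{enumerate}
\item[(i)] $\E\|Q_i\|\le h_i\chi$, and every entry of $Q_iu$ is at least $2n^{-3/2}h_ir$.
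\item[(ii)] $\E\|R\|\le3\bar h\chi$ and $\|Ru\|\ge\bar hr/4$.
\item[(iii)] Every output \eqref{eq:output} satisfies
\begin{align}
\E\|V\|&\le\|\Psi S_0\|+8\Delta\chi,\label{eq:up}\\
\E\|Vu\|^{-1/2}&\le13m\,\max\{\|\Psi S_0u\|,\ \Delta r\}^{-1/2}.\label{eq:low}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
We first fix $\xi_0,\dots,\xi_m$, so that all $a_i$, $\sigma_i$ and $b_i$ are deterministic. Write $\E_i$ for the expectation given $O_0,\dots,O_{i-1}$. Split $X_i$ into its parts along $b_i$ and orthogonal to $b_i$:
\[
X_i=\frac1r\,b_i\zeta_i^\T+X_i',\qquad \zeta_i=\frac{r\,X_i^\T b_i}{\|b_i\|^2}.
\]
Then $b_i^\T X_i'=0$, and
\begin{equation}\label{eq:pyth}
\|X_i\|^2=\theta_i^2h_i^2\|\zeta_i\|^2+\|X_i'\|^2 .
\end{equation}
With $O_iX_i'=[\Xi_i;\eta_i^\T]$, we have
\[
Q_i=a_i\zeta_i^\T+\Xi_i,\qquad z_i=\sigma_i\zeta_i+\eta_i .
\]
Given the earlier rotations, each column of $O_iX_i'$ is uniformly distributed on a centered sphere in a subspace of dimension $d_i$. So $\Xi_i$ and $\eta_i$ have conditional mean zero, and every fixed matrix $D$ satisfies
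\begin{equation}\label{eq:noise}
\E_i\|D\Xi_i\|^2\le\frac{\|D\|^2\|X_i'\|^2}{d_i},\qquad \E_i\|\eta_i\|^2\le\frac{\|X_i'\|^2}{d_i}.
\end{equation}

By \eqref{eq:recursion}, $X_{i+1}=b_{i+1}\zeta_i^\T/r+\Pi_iL_i\Xi_i$. This has two consequences. First, $\E_i\zeta_{i+1}=\zeta_i$, so the vectors $\zeta_i$ form a martingale. Second, since $\|\Pi_iL_i\|^2\le d_i\lambda_i^2$,
\[
\E_i\|X_{i+1}\|^2\le\theta_{i+1}^2h_{i+1}^2\|\zeta_i\|^2+\lambda_i^2\|X_i'\|^2\le\lambda_i^2\|X_i\|^2 .
\]
With \eqref{eq:pyth} and $\theta_i\ge1/2$, we obtain for $0\le i\le s$ that
\begin{equation}\label{eq:moments}
\E\|X_i\|^2\le h_i^2\chi^2,\qquad \E\|\zeta_i\|^2\le4\chi^2 .
\end{equation}

Now $\|Q_i\|\le\|X_i\|$, and every entry of $a_i$ is at least $h_i/(8s\sqrt n)\ge2n^{-3/2}h_i$. This proves (i). For (ii), we combine \eqref{eq:sizes}, \eqref{eq:sigma}, \eqref{eq:noise} and \eqref{eq:moments} to get
\[
\E\|R\|^2\le\Bigl(4+\frac{2s}n+1\Bigr)\bar h^2\chi^2\le9\bar h^2\chi^2,
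\qquad
\|Ru\|\ge r\max\{\sigma_{l^*},\theta_sh_s\}\ge\frac{\bar hr}4 .
\]

To prove \eqref{eq:up}, we treat the two parts of $Q_i$ separately. The matrices $F_i\Xi_i$ are martingale differences. By \eqref{eq:noise}, \eqref{eq:moments} and Lemma~\ref{lem:plans},
\[
\E\Bigl\|\sum_iF_i\Xi_i\Bigr\|^2\le\sum_i\frac2n\,\|F_i\|^2h_i^2\chi^2\le\frac{224\,ms}n\,\Delta^2\chi^2\le14\Delta^2\chi^2 .
\]
For the other part, put $\zeta_{-1}=0$ and $\phi_l=\sum_{i\ge l}F_ia_i$. Summation by parts gives
\[
\sum_iF_ia_i\zeta_i^\T=\sum_l\phi_l\,(\zeta_l-\zeta_{l-1})^\T .
\]
If we replace the blocks before $l$ in a pure plan $P$ by zero, the result is either $0$ or $P-P_{l,0}$. Since $a$ is a convex combination of pure plans, \eqref{eq:diam} gives $\|\phi_l\|\le2\Delta$. The martingale increments are orthogonal, so
\[
\E\Bigl\|\sum_iF_ia_i\zeta_i^\T\Bigr\|^2\le4\Delta^2\,\E\|\zeta_{s-1}\|^2\le16\Delta^2\chi^2 .
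\]
This proves \eqref{eq:up}. All bounds so far hold for each value of the $\xi_j$, and hence also after averaging over them.

For \eqref{eq:low}, we use the randomness of the $\xi_j$. We have $Vu=\Psi S_0u+rFa$, and $\|Fa\|\le2\Delta$. If $\Delta=0$, the claim is immediate. Otherwise, choose $j$ attaining the maximum in \eqref{eq:detect} and fix all variables except $\xi_j$. Then $Vu=y+\xi_jy'$, where
\[
y'=\frac r{8m}F(P^j-P_\infty),\qquad \|y'\|\ge\frac{\Delta r}{8m^2}.
\]
Projection onto $y'$ shows that $\|Vu\|\ge|\xi_j-c|\,\|y'\|$ for some constant $c$. As $\int_0^1|\xi-c|^{-1/2}\,d\xi\le\sqrt8$, we get
\[
\E\|Vu\|^{-1/2}\le8m\,(\Delta r)^{-1/2}.
\]
Moreover, $\|\Psi S_0u\|^{1/2}\le\|Vu\|^{1/2}+(2\Delta r)^{1/2}$. Therefore
\[
\|\Psi S_0u\|^{1/2}\;\E\|Vu\|^{-1/2}\le1+8\sqrt2\,m\le13m .
\]
The last two estimates give \eqref{eq:low}.
\end{proof}

\subsection*{Joining the epochs}

\begin{proof}[Proof of Proposition~\ref{prop:game}]
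Draw $M_0$ from the Haar distribution, and use the above strategy with fresh randomness in every epoch. Call a random matrix $V$ \textbf{$(\nu,K)$-balanced} if
\[
\E\|V\|\le K\nu\qquad\text{and}\qquad\E\|Vu\|^{-1/2}\le K\nu^{-1/2}.
\]
Let $[S;X]$ be the position at the start of epoch $t\ge0$, and put $K_t=\sqrt n\,(13m)^t$. We claim that there are numbers $\nu^{(t)}>0$ and $\nu^{(t)}(\Phi)\ge0$ such that $X$ is $(\nu^{(t)},K_t)$-balanced and $\Phi S$ is $(\nu^{(t)}(\Phi),K_t)$-balanced for every fixed $\Phi$. Apart from $\Phi$, these numbers depend only on the matrices $T_k$ of earlier epochs. The claim implies that $Xu\ne0$ almost surely, so the strategy is defined in epoch $t$.

For $t=0$, take $\nu^{(0)}=1$ and $\nu^{(0)}(\Phi)=\|\Phi\|_2$. The bounds on $\E\|X\|$ and $\E\|\Phi S\|$ hold because $M_0$ is orthogonal. The vector $M_0u$ is uniform on the unit sphere. Its component $\vartheta$ along any fixed unit vector has density at most $\sqrt n/2$, and so
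\[
\E|\vartheta|^{-1/2}\le2n^{1/4}\le\sqrt n .
\]
We have $\|Xu\|\ge|\vartheta|$ for one such component, and $\|\Phi Su\|\ge\|\Phi\|_2|\vartheta|$ for another. This proves the claim for $t=0$.

Suppose that it holds for $t$, and apply Lemma~\ref{lem:epoch} conditionally on the position at the start of epoch $t$. By (iii), every output is $(\nu,13mK_t)$-balanced with
\[
\nu=\max\{\nu^{(t)}(\Psi),\ \Delta\,\nu^{(t)}\},
\]
and its expected norm is even at most $9K_t\nu$. For the output $\Phi S_s$ we take this $\nu$ as $\nu^{(t+1)}(\Phi)$. For the output $Y$ we call it $\nu_Y$, and we set $\nu^{(t+1)}=\max\{\nu_Y,\bar h\nu^{(t)}\}>0$. By (ii),
\[
\E\|R\|\le3K_t\,\bar h\nu^{(t)},\qquad \E\|Ru\|^{-1/2}\le2K_t\,(\bar h\nu^{(t)})^{-1/2}.
\]
The new free rows $X=[Y;R]$ satisfy $\|X\|\le\|Y\|+\|R\|$ and $\|Xu\|\ge\max\{\|Yu\|,\|Ru\|\}$. Hence $X$ is $(\nu^{(t+1)},13mK_t)$-balanced, and the claim follows.

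Now let $Q_i$, $h_i$ and $r$ refer to epoch $t$. By Lemma~\ref{lem:epoch}(i), the claim and Markov's inequality,
\[
\Pr\bigl(\|Q_i\|>n2^tK_th_i\nu^{(t)}\bigr)\le\frac{2^{-t}}n,
\qquad
\Pr\bigl(r<(2^{t+2}K_t)^{-2}\nu^{(t)}\bigr)\le2^{-t-2}.
\]
Summed over all epochs and blocks, these probabilities are at most $1/8+1/2<1$. So there is a play in which none of these events occurs. For a move $k$ in block $i$ of epoch $t$, define
\[
\nu_k=n2^tK_th_i\nu^{(t)}=n^{3/2}(26m)^th_i\nu^{(t)} .
\]
This number depends only on $T_0,\dots,T_{k-1}$. In the chosen play, $\|q_k\|\le\nu_k$, and
\[
u^\T q_k\ge2n^{-3/2}h_ir\ge\frac{h_i\nu^{(t)}}{8n^{5/2}(26m)^{2t}}=\frac{\nu_k}{8n^4(26m)^{3t}} .
\]
By \eqref{eq:sizes}, $t\le64mk/n^2$. Hence $u^\T q_k\ge\rho_k\nu_k$.
\end{proof}

It remains to turn this play into an objective function.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a) and (b), apply Lemma~\ref{lem:reduction} with $f_k=0$, $\alpha_k=0$ and $\kappa_k=1/\nu_k$. This is a valid recursive definition, since $\nu_k$ depends only on $T_0,\dots,T_{k-1}$, and these depend only on $\kappa_0,\dots,\kappa_{k-1}$. Proposition~\ref{prop:game} and \eqref{eq:blank} give vectors with
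\[
\|g_k\|\le1,\qquad u^\T g_k\ge\rho_k,\qquad g_{k+1}^\T p_k=0 .
\]
The system $g_j^\T p<0$, $0\le j\le N$, has width at least $\rho_N$. For $k<N$, the inequality of $g_{k+1}$ is violated by $p_k$. This proves (b).

For (a), let
\[
f(x)=\max\{-\rho_N,\ g_0^\T x,\dots,g_N^\T x\}.
\]
This function is $1$-Lipschitz and attains its minimum $-\rho_N$ at $-u$. Also, $f(0)=0$ and $g_0,\dots,g_N\in\partial f(0)$. Thus $\alpha_k=0$ and $g_{k+1}$ are a valid answer of an exact line search for every $k<N$. In this run, $f(x_N)-\min f=\rho_N$.

For (c), we again construct the record first. Start with $f_0=0$ and $\kappa_0=\gamma_0=1$, and suppose that the record is known up to iteration $k$. It determines $\mu_k=-g_k^\T p_k>0$ and $\Lambda_{k+1}$. By \eqref{eq:apriori}, it also determines bounds $\bar p_k\ge\|p_k\|$ and $\bar g_k\ge\max_{j\le k}\|g_j\|$ that hold in every play. Choose $t_k>0$ such that $t_k$ and $t_k/c_1$ are irrational and
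\begin{equation}\label{eq:small}
\frac{t_k\bar p_k}{c_1}\le\min\Bigl\{2^{-k-1},\ \frac{\gamma_k}{4\bar g_k}\Bigr\}.
\end{equation}
Let $\alpha_k$ be the step that the bracketing search returns when trials below $t_k$ violate only \eqref{eq:wolfe}, trials above $t_k/c_1$ violate \eqref{eq:armijo}, and trials in between are accepted. All trials are rational, and the bracket always contains $[t_k,t_k/c_1]$. So the search ends, with $t_k<\alpha_k<t_k/c_1$. Set
\[
f_{k+1}=f_k-t_k\mu_k,\qquad \gamma_{k+1}=(\alpha_k-t_k)\mu_k,\qquad \kappa_{k+1}=\frac{t_k\mu_k}{3\Lambda_{k+1}} .
\]

This defines the whole record, and with it all $T_k$. Take the play of Proposition~\ref{prop:game}, let $x_{k+1}=x_k+\alpha_kp_k$, and define
\[
\ell_j(x)=f_j+g_j^\T(x-x_j),\qquad f=\max_{0\le j\le N}\ell_j .
\]
Since $g_j$ is a positive multiple of $q_j$, the width of $f$ is at least $\rho_N$. We must check that $f$ produces the prescribed record.

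By \eqref{eq:small}, the segments $I_k=\{x_k+\alpha p_k:0\le\alpha\le t_k/c_1\}$ lie in the unit ball. By \eqref{eq:apriori}, $\|g_j\|\le(f_{j-1}-f_j)/3$ for $j\ge1$, so $\ell_j<f_{j-1}$ on this ball. In particular,
\begin{equation}\label{eq:future}
\ell_j<f_{k+1}\quad\text{on }I_k\qquad\text{for }j\ge k+2 .
\end{equation}
Next, suppose that $\ell_j(x_k)\le f_k-\gamma_k$ for all $j<k$, which is vacuous for $k=0$. By \eqref{eq:small}, the difference $\ell_j-\ell_k$ varies by at most $\gamma_k/2$ on $I_k$. Hence
\begin{equation}\label{eq:past}
\ell_j<\ell_k\quad\text{on }I_k\qquad\text{for }j<k .
\end{equation}
It follows that $\ell_j(x_{k+1})\le\ell_k(x_{k+1})=f_{k+1}-\gamma_{k+1}$ for all $j\le k$. By induction, \eqref{eq:past} holds for every $k$.

Finally, $g_{k+1}^\T p_k=0$ shows that $\ell_{k+1}$ equals $f_{k+1}$ on the whole search line. For $k<N$, we conclude from \eqref{eq:future} and \eqref{eq:past} that
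\[
f(x_k+\alpha p_k)=\max\{f_k-\alpha\mu_k,\ f_k-t_k\mu_k\}\qquad\text{for }0\le\alpha\le t_k/c_1 ,
\]
and that $f\ge f_{k+1}$ on the rest of the line. On $I_k$, the only active piece is $\ell_k$ for $\alpha<t_k$, and $\ell_{k+1}$ for $\alpha>t_k$. The tests \eqref{eq:armijo} and \eqref{eq:wolfe} therefore have the outcomes assumed above, and the search returns $\alpha_k$. This step minimizes $f$ on the line. Moreover, $f$ is differentiable at each $x_k$ with $k\le N$, with value $f_k$ and gradient $g_k$. So the method generates the prescribed record, which proves (c).
\end{proof}

\begin{remark}
Parts (a) and (c) have different restrictions. In (a), the function is normalized, but the method stays at a kink and receives subgradients of our choice. In (c), all steps are nonzero and the gradients are unique, but their lengths decrease rapidly. The width does not depend on these lengths. Thus (c) bounds the time to find an unbounded direction in terms of the width. It gives no bound in terms of the accuracy of function values.
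\end{remark}

\section{A matching upper bound}\label{sec:upper}

We verify that the classical ellipsoid method fits into our framework. Let $n\ge2$, and let $\mathcal E(c,H)=\{x:(x-c)^\T H^{-1}(x-c)\le1\}$. A central cut with $g\ne0$ produces
\begin{equation}\label{eq:ellipsoid}
c^+=c-\frac{Hg}{(n+1)\sqrt{g^\T Hg}},\qquad
H^+=\frac{n^2}{n^2-1}\Bigl(H-\frac2{n+1}\,\frac{Hgg^\T H}{g^\T Hg}\Bigr).
\end{equation}
The ellipsoid $\mathcal E(c^+,H^+)$ contains all $x\in\mathcal E(c,H)$ with $g^\T(x-c)\le0$, and its volume is at most $e^{-1/(2(n+1))}$ times that of $\mathcal E(c,H)$; see \cite{bgt}.

\begin{proposition}\label{prop:upper}
There is a method with memory $1$ that, with exact line searches, achieves
\[
f(x_N)-\min f\le2e^{-N/(2n(n+1))}
\]
on every $1$-Lipschitz function \eqref{eq:f} with a minimizer in the unit ball. If the width $\rho$ is positive, a method with memory $1$ solves \eqref{eq:ineq} in at most $2n(n+1)\ln(2/\rho)$ iterations. This holds with a separation oracle, and also for a descent method with exact line searches.
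\end{proposition}

\begin{proof}
Start with the unit ball. In iteration $k$, stop if $g_k=0$. Otherwise cut with $g_k$, and search along $p_k=c-x_k$, where $c$ is the new center. Store $W_k=-H_k^{-1}p_k$. After the search, $c-x_{k+1}=(1-\alpha_k)p_k$. Hence the method has the form \eqref{eq:method}, and $g_{k+1}^\T(c-x_{k+1})=0$. By convexity, the cut with $g_k$ keeps every point with $f(x)\le f(x_k)$. Let $x^*$ be a minimizer in the unit ball, and let $\epsilon=f(x_N)-\min f\le1$. The points $x^*+\frac\epsilon2(x-x^*)$ with $\|x\|\le1$ survive the first $N$ cuts. They form a ball of radius $\epsilon/2$, and comparing volumes gives the first claim.

For \eqref{eq:ineq}, cut with $g_k$ as long as the center satisfies $g_k^\T c\ge0$, and then take $p_k=c$. Repeated cuts with one vector compose to a single update of the form \eqref{eq:method}, and $g_k^\T p_k<0$. Either $p_k$ solves \eqref{eq:ineq}, or the oracle or line search returns a convex combination $g_{k+1}$ of the $v_j$ with $g_{k+1}^\T c\ge0$. Every cut keeps the solutions in the unit ball, and these contain an open ball of radius $\rho/2$. Comparing volumes bounds the total number of cuts.
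\end{proof}

For fixed $m$, $n\ge16m$, and accuracy or width $\epsilon\le n^{-5}$, the best worst-case iteration count with exact line searches or a separation oracle is therefore $\Theta(n^2\log(1/\epsilon))$.

\begin{remark}
The same line searches can be directed by the center of gravity of the remaining set. Each cut then multiplies the volume by at most $1-1/e$ \cite{grunbaum}, so $O(n\log(1/\epsilon))$ exact line searches suffice. The extra factor of $n$ thus comes from the form \eqref{eq:method} of the method. By \eqref{eq:count}, a variable metric method that matches this count for some $\epsilon\le n^{-5}$ must have $m=\Omega(n/\log n)$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have determined the worst-case complexity, at high accuracy, of deterministic variable metric methods of the form \eqref{eq:method} with a fixed number of stored vectors. With exact line searches or a separation oracle, no update formula, scaling or damping rule improves on the ellipsoid method by more than a constant factor. In particular, the speed that the BFGS method often shows on non-smooth problems cannot be turned into a general guarantee of $O(n)$ line searches per digit by adjusting its coefficients.

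The proof uses the fact that all plays give the same record. It does not cover randomized methods, or methods that use Euclidean inner products in addition to those of a changing matrix $H_k$. Nor does it cover methods that learn from gradients at rejected trial points, or that obtain the subgradient maximizing $g^\T p_k$, as in \cite{gl2}. Whether these features allow a better rate is left open, as is the sharp dependence on $m$ between constant memory and memory of order $n$.

\end{document}
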